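\documentclass[12pt]{article}

\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{notation}[definition]{Notation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
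\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Akaike's penalty and the efficiency of maximum likelihood for non-regular mean functions of Gaussian processes under small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The mean function of a continuously observed Gaussian process with known covariance is estimated under small noise and Kullback--Leibler loss.
We consider correctly specified parametric models that are locally self-similar, which allows unknown knots, cusps and change points.
At an interior point, the normalized local minimax risk is shown to equal the Hausdorff dimension $D$ of the model, and so does Akaike's penalty for the posterior mean.
For the maximum likelihood estimator, the risk and Akaike's penalty have a common limit $a$, and we prove that $D\le a\le 2D$.
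The lower bound is attained only in the locally asymptotically normal case, and the constant $2$ is optimal.
Under fractional Brownian noise of Hurst index $H$, the location of a knot therefore costs $a(H)\in(1/H,2/H]$ parameters, with $a(1/2)=3$ and $a(H)\sim 2/H$ as $H\to0$.
The upper bound comes from a sharp non-asymptotic inequality for every compact model with a continuous likelihood, parametric or not and convex or not: when the normalized risk is averaged over the noise levels in $(0,\eps)$, no estimator improves on maximum likelihood by a factor greater than two throughout the model.

\begin{description}
\item[Keywords:] Gaussian process; small noise; non-regular model; maximum likelihood estimator; asymptotic efficiency; information criterion.
\item[MSC2020:] 60G15; 62F12; 62C15; 62B10.
\end{description}
\end{abstract}

\section{Introduction}

The mean function of a Gaussian process (GP) often contains a location that must be learned from the data, such as the knot of a kernel expansion, the onset of a signal or the position of a peak.
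Two questions arise when such a model is fitted by maximum likelihood.
How much accuracy is lost in comparison with the best estimator?
And how many parameters should an information criterion charge for the location?

For smooth models, both are answered by Kobayashi, Nishiwaki, Shimizu and Takaoka \cite{KNST}, who build on the work of Tsirelson \cite{Ts}.
They take mean functions $\K\mu_\theta$, where $\K$ is the covariance operator and the measure $\mu_\theta$ depends smoothly on $\theta\in\R^p$.
Local asymptotic normality (LAN) then holds, the maximum likelihood estimator (MLE) is efficient, and Akaike's penalty is $p$.
Their examples include expansions $\sum_j\beta_jK(s_j,\cdot)$ in the covariance function, as well as fractional Brownian noise, but the knots $s_j$ are fixed.
The squared Cameron--Martin distance between $K(s,\cdot)$ and $K(s',\cdot)$ is the variance of the increment of the noise between $s$ and $s'$.
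Hence a model with a free knot is exactly as rough as the noise, and for fractional noise LAN fails.

Models of this kind have been studied since Ibragimov and Has'minskii \cite{IH}; see the survey \cite{DKKN}.
The limit of the log-likelihood ratio is typically $B_H(u)-|u|^{2H}/2$, where $B_H$ is a fractional Brownian motion (fBm), and Bayes estimators are efficient.
The size of the loss incurred by the MLE is much less well understood.
For $H=1/2$ the limit variances of the two estimators of the location are $26$ and $16\zeta(3)$ \cite{IH,RS}, and Akaike's penalty is $3$ \cite{Ni}; see \cite{GHH} for recent criteria in jump regression.
For the other $H<1$, to our knowledge, the comparison has rested on bounds and simulations \cite{NKL,DKKN}.

We show that both questions have general answers when the loss is the one on which Akaike's criterion is built.
Let $X^\eps=h+\eps Z$ be observed, and let the risk of an estimator $\bar h$ be $\eps^{-2}\E\|\bar h-h\|^2$ in the Cameron--Martin norm.
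This is twice the Kullback--Leibler risk, and its optimal limit in a regular model is $p$.
Suppose that the model is locally self-similar with exponents $H_1,\dots,H_p$ (Assumptions \ref{as:holder} and \ref{as:limit}), so that its Hausdorff dimension is $D=\sum_j1/H_j$.
We prove that the local minimax risk is exactly $D$ (Theorem \ref{thm:minimax}).
The risk of the MLE, its Akaike penalty and the mean of the likelihood ratio statistic all tend to one number $a$, and
\begin{equation}\label{eq:intro}
D\le a\le 2D
\end{equation}
(Theorem \ref{thm:mle}).
Thus the asymptotic efficiency of the MLE is at least one half in every such model.
It equals one only under LAN, and it tends to one half for a knot in fractional noise as $H\to0$ (Theorem \ref{thm:fbm}).

The upper bound in \eqref{eq:intro} reflects a property of maximum likelihood that requires no parametrization.
For any compact model with a continuous likelihood and any $\eps>0$, we exhibit a prior under which
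\begin{equation}\label{eq:intro2}
\int_0^\eps(\text{risk of the MLE at noise level }\eta)\dd\eta
\le 2\int_0^\eps(\text{Bayes risk at noise level }\eta)\dd\eta ,
\end{equation}
and the constant is optimal (Theorem \ref{thm:two}).
The closest earlier result is due to Chatterjee \cite{Ch}: over a convex subset of $\R^n$, no estimator improves on the MLE everywhere by more than a universal factor.
Chen, Guntuboyina and Zhang \cite{CGZ} showed that this factor is at least $2$, and gave an upper bound larger by many orders of magnitude.
Inequality \eqref{eq:intro2} needs no convexity and has the exact constant.
It concerns the averaged risk, however, and does not determine their constant for a single noise level.

The proof of \eqref{eq:intro2} compares two classical quantities.
One is the logarithm of the Shtarkov integral \cite{BRY}, which in the Gaussian case is the Wills functional studied in \cite{Ts,Vi}.
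The other is mutual information.
Mourtada \cite{Mo} has determined both, in their minimax forms, up to universal constants.
We obtain a sharp differential inequality between them from a convex ordering (Lemma \ref{lem:order}), and this is the main new step.
The other ingredients are borrowed.
We use the derivative formula for mutual information of \cite{GSV}.
Relations between Bayes risk and dimension are known in cumulative form \cite{HO} and for scalar priors \cite{WV}, and our scaling argument for $D$ is in their spirit.
Identities between Gaussian width and the integrated risk of least squares, as in Lemma \ref{lem:identities}, appear in \cite{PZ,Za}.
The device of bounding a Gaussian supremum with the law of the maximizer held fixed goes back to Fernique and is used in \cite{Li}.

Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:general} proves \eqref{eq:intro2}.
Section \ref{sec:param} treats parametric models: it gives moment convergence, the minimax bound, inequality \eqref{eq:intro} and the resulting information criteria.
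Section \ref{sec:examples} is devoted to knots, cusps and change points.
The standard results that we quote are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations for the Gaussian Model}

\begin{notation}
Let $T$ be a compact interval and $Z$ a centered Gaussian vector in $C(T)$ with covariance function $K$.
For a finite signed measure $\mu$, put $\K\mu=\int_TK(s,\cdot)\,\mu(\mathrm ds)$.
The Cameron--Martin space of $Z$ is denoted by $\HH$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.
For $v\in\HH$, let $Z(v)$ be the associated measurable linear functional of $Z$.
These variables are jointly Gaussian and centered, $\E[Z(v)Z(v')]=(v,v')$, and $Z(\K\mu)=\int_TZ_t\,\mu(\mathrm dt)$.
\end{notation}

\begin{notation}
For $h\in\HH$ and $\eps>0$, the law of $X^\eps=h+\eps Z$ is $P_h^\eps$.
The Cameron--Martin theorem gives the likelihood
\[
L_v\coloneqq\frac{\mathrm dP^\eps_v}{\mathrm dP^\eps_0}(X^\eps)=\exp\{\eps^{-2}\Phi_\eps(v)\},
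\qquad
\Phi_\eps(v)\coloneqq X^\eps(v)-\tfrac12\|v\|^2 .
\]
When the true mean is $h$, we have $\Phi_\eps(v)=\Phi(v)+\eps Z(v)$ with $\Phi(v)\coloneqq(v,h)-\frac12\|v\|^2$.
The Kullback--Leibler divergence is $\KL(P_h^\eps\,|\,P_v^\eps)=\|v-h\|^2/(2\eps^2)$.
\end{notation}

\subsection{Risks and Information Quantities}

A \emph{model} is a nonempty set $V\subset\HH$.
Under Assumption \ref{as:compact} below, the MLE $\hat h_\eps\coloneqq\argmax_{v\in V}\Phi_\eps(v)$ exists and is almost surely unique, and $\max_V|Z(v)|$ has all exponential moments; see Proposition \ref{prop:tools}(a),(b).

\begin{definition}
The \emph{risk} of an $\HH$-valued estimator $\bar h$ at $h\in V$ is
\[
R_\eps(\bar h,h)\coloneqq\eps^{-2}\,\E_h\|\bar h-h\|^2 .
\]
For the MLE, we write
\[
r_\eps(h)\coloneqq R_\eps(\hat h_\eps,h),\quad
w_\eps(h)\coloneqq\frac2{\eps^2}\E_h[\Phi_\eps(\hat h_\eps)-\Phi_\eps(h)],\quad
b_\eps(h)\coloneqq\frac1{\eps^2}\E_h[\Phi_\eps(\hat h_\eps)-\Phi(\hat h_\eps)].
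\]
Thus $w_\eps$ is the mean of the likelihood ratio statistic, and $b_\eps$ is the bias that Akaike's penalty has to correct.
\end{definition}

\begin{definition}
For a prior $\nu$ on $V$, put $P_\nu^\eps=\int P_h^\eps\,\nu(\mathrm dh)$.
The \emph{Bayes risk} and the \emph{mutual information} are
\[
r^*_\eps(\nu)\coloneqq\inf_{\bar h}\int R_\eps(\bar h,h)\,\nu(\mathrm dh),
\qquad
I_\eps(\nu)\coloneqq\int\KL(P_h^\eps\,|\,P^\eps_\nu)\,\nu(\mathrm dh).
\]
The infimum is attained by the posterior mean. For every probability measure $Q$,
\begin{equation}\label{eq:compensation}
\int\KL(P_h^\eps\,|\,Q)\,\nu(\mathrm dh)=I_\eps(\nu)+\KL(P_\nu^\eps\,|\,Q).
\end{equation}
\end{definition}

\begin{definition}
The \emph{Shtarkov integral} of $V$ is $S_\eps\coloneqq\E_0[\max_{v\in V}L_v]$.
The \emph{canonical prior} $\pi_\eps$ is the law of $\hat h_\eps$ when the data have density $S_\eps^{-1}\max_{v\in V}L_v$ with respect to $P_0^\eps$; compare \cite{BRY}.
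\end{definition}

\begin{notation}
Given exponents $H_1,\dots,H_p\in(0,1]$, put
\[
\rho(u)\coloneqq\sum_{j=1}^p|u_j|^{H_j},\qquad
\varphi(\eps)\coloneqq\operatorname{diag}(\eps^{1/H_1},\dots,\eps^{1/H_p}),\qquad
D\coloneqq\sum_{j=1}^p\frac1{H_j}.
\]
Then $\rho(u-u')$ is a metric on $\R^p$, $\rho(\varphi(\eps)u)=\eps\rho(u)$ and $\det\varphi(\eps)=\eps^D$.
A $\rho$-ball of radius $R$ has volume proportional to $R^D$.
Hence each of its subsets is covered by at most $(CR/\delta)^D$ balls of radius $\delta\le R$.
\end{notation}

\section{Estimators for non-regular mean functions}

We collect the assumptions here. Section \ref{sec:general} uses only the first.

\begin{assumption}\label{as:compact}
$V$ is compact in $\HH$, and $v\mapsto Z(v)$ has a continuous version on $V$.
\end{assumption}

\begin{assumption}\label{as:holder}
$V=\{h_\theta:\theta\in\Theta\}$, where $\Theta\subset\R^p$ is compact and has $\theta_0$ as an interior point. For some $c_0\ge1$,
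\[
c_0^{-1}\rho(\theta-\theta')\le\|h_\theta-h_{\theta'}\|\le c_0\,\rho(\theta-\theta'),\qquad\theta,\theta'\in\Theta .
\]
\end{assumption}

\begin{assumption}\label{as:limit}
For every $u\in\R^p$, the limit
\[
\sigma(u)\coloneqq\lim_{\theta\to\theta_0,\ \eps\to0}\eps^{-1}\|h_{\theta+\varphi(\eps)u}-h_\theta\|
\]
exists.
\end{assumption}

\begin{remark}
Assumption \ref{as:compact} holds for every closed subset of $\{\K\mu:\|\mu\|_{\rm TV}\le R\}$.
Indeed, for measures in this ball, weak$^*$ convergence $\mu_n\to\mu$ implies $\K\mu_n\to\K\mu$ in $\HH$, which gives compactness.
Also, $\K\mu_n\to\K\mu$ implies $\int x\dd\mu_n\to\int x\dd\mu$ for all $x$ in the uniform closure of $\HH$, and this closure contains $Z$ almost surely.
Assumption \ref{as:holder} implies Assumption \ref{as:compact} by Proposition \ref{prop:tools}(c), and it shows that $D$ is the Hausdorff dimension of $V$ in $\HH$.
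\end{remark}

\subsection{MLE over an arbitrary compact model}\label{sec:general}

\begin{theorem}[Factor two]\label{thm:two}
Under Assumption \ref{as:compact}, for every $\eps>0$,
\begin{equation}\label{eq:two}
\int_V\int_0^\eps r_\eta(h)\dd\eta\;\pi_\eps(\mathrm dh)\le2\int_0^\eps r_\eta^*(\pi_\eps)\dd\eta .
\end{equation}
Consequently, for every measurable family of estimators $(\bar h_\eta)_{0<\eta\le\eps}$ there is $h\in V$ such that
\begin{equation}\label{eq:admissible}
\int_0^\eps R_\eta(\hat h_\eta,h)\dd\eta\le2\int_0^\eps R_\eta(\bar h_\eta,h)\dd\eta .
\end{equation}
If $\dim\HH=\infty$, then for each $\eps$ the constant $2$ is the smallest one for which either statement holds for all such models.
\end{theorem}

The proof needs two lemmas and a proposition.

\begin{lemma}\label{lem:identities}
Under Assumption \ref{as:compact}, let $h\in V$ and
\[
M_h(s)\coloneqq\max_{v\in V}\Big\{Z(v)-Z(h)-\frac s2\|v-h\|^2\Big\},\qquad s\ge0.
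\]
Then
\[
\int_0^\eps r_\eta(h)\dd\eta=2\,\E M_h(1/\eps)=\eps\,w_\eps(h),
\qquad
b_\eps(h)=\frac{w_\eps(h)+r_\eps(h)}2 .
\]
Moreover, $\sup_{h\in V}\int_0^\eps r_\eta(h)\dd\eta\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
We have $\Phi_\eps(v)-\Phi_\eps(h)=\eps\{Z(v)-Z(h)\}-\frac12\|v-h\|^2$.
This gives $\eps w_\eps=2\E M_h(1/\eps)$ and $w_\eps=2b_\eps-r_\eps$, and it shows that the maximum $M_h(s)$ is attained at $\hat h_{1/s}$.
The function $M_h$ is convex, with derivative $-\frac12\|\hat h_{1/s}-h\|^2$ for almost every $s$.
By uniform continuity of $Z$ on $V$ and dominated convergence, $\sup_hM_h(s)\to0$ almost surely and in $L^1$ as $s\to\infty$.
Hence $2M_h(1/\eps)=\int_{1/\eps}^\infty\|\hat h_{1/s}-h\|^2\dd s$.
Taking expectations and substituting $s=1/\eta$ proves the remaining assertions.
\end{proof}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, and let $N\sim\gamma$.
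The next lemma says that, under a log-convex tilt of $\gamma$, replacing the residual by fresh noise makes the data smaller in the convex order.
It is proved by Gaussian interpolation. Harg\'e \cite{Ha} has a related inequality for log-concave tilts.

\begin{lemma}[Convex ordering]\label{lem:order}
Let $\phi$ be the maximum of finitely many affine functions on $\R^n$.
Let $Y$ be independent of $N$, with law proportional to $e^\phi\dd\gamma$.
Then
\[
\E\,g(\nabla\phi(Y)+N)\le\E\,g(Y)
\]
for every smooth convex $g$ with bounded first and second derivatives.
\end{lemma}

\begin{proof}
If $\phi=\max_i\ell_i$, the convex functions $k^{-1}\log\sum_ie^{k\ell_i}$ converge to $\phi$ uniformly, and their gradients converge boundedly and almost everywhere.
It is therefore enough to treat a smooth convex $\phi$ with bounded first and second derivatives.

The Lebesgue density of $Y$ has logarithmic gradient $\nabla\phi(y)-y$. Thus
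\[
\E[(Y-\nabla\phi(Y))\cdot F(Y)]=\E[\operatorname{div}F(Y)]
\]
for bounded smooth vector fields $F$ with bounded derivative.
Put
\[
Y_t\coloneqq tY+(1-t)\nabla\phi(Y)+\sqrt{1-t^2}\,N,\qquad0\le t\le1 .
\]
For $t<1$, integration by parts in $Y$ and in $N$ gives
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E g(Y_t)
&=\E[(Y-\nabla\phi(Y))\cdot\nabla g(Y_t)]-\frac t{\sqrt{1-t^2}}\E[N\cdot\nabla g(Y_t)]\\
&=\E\tr\big[\nabla^2g(Y_t)\{tI_n+(1-t)\nabla^2\phi(Y)\}\big]-t\,\E\tr\nabla^2g(Y_t)\\
&=(1-t)\,\E\tr\big[\nabla^2g(Y_t)\nabla^2\phi(Y)\big].
\end{align*}
This is nonnegative because both Hessians are positive semidefinite.
Since $\E g(Y_t)$ is continuous on $[0,1]$, we obtain $\E g(Y_0)\le\E g(Y_1)$.
\end{proof}

\begin{proposition}[Bounds for the Shtarkov integral]\label{prop:shtarkov}
Under Assumption \ref{as:compact}, for every prior $\nu$ on $V$,
\begin{equation}\label{eq:shtarkov}
I_\eps(\nu)+\frac12\int_Vw_\eps\dd\nu
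\;\le\;\log S_\eps\;\le\;
I_\eps(\pi_\eps)+\frac1\eps\int_0^\eps r^*_\eta(\pi_\eps)\dd\eta .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the first inequality.}
Let $h\sim\nu$, let $X^\eps\sim P_h^\eps$ given $h$, and put $L_\nu=\int L_v\,\nu(\mathrm dv)$.
By Jensen's inequality, the left-hand side equals
\[
\E\log\frac{L_h}{L_\nu}+\E\log\frac{\max_vL_v}{L_h}
=\E\log\frac{\max_vL_v}{L_\nu}
\le\log\E\frac{\max_vL_v}{L_\nu}=\log S_\eps .
\]

\emph{Step 2: the second inequality for a finite model.}
Let $V=\{v_1,\dots,v_m\}$, and identify its span isometrically with $\R^n$.
By sufficiency, observing $X^{1/s}$ with mean $v_i$ amounts to observing $sv_i+N$.
Put $\pi_i=\pi_\eps(\{v_i\})$. These weights are positive, since every Voronoi cell has interior points.
They are kept fixed in what follows. Write
\[
m_2=\sum_i\pi_i\|v_i\|^2,\qquad I(s)=I_{1/s}(\pi_\eps),\qquad\mmse(s)=s^{-2}r^*_{1/s}(\pi_\eps).
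\]
For $s>0$ and $c\in\R^m$, define
\[
\phi_{s,c}(y)=\max_i(s\,v_i\cdot y-c_i),\qquad
F(s,c)=\log\int e^{\phi_{s,c}}\dd\gamma+\sum_i\pi_ic_i,\qquad
\Omega(s)=\min_cF(s,c).
\]
The minimum is attained: $F$ is unchanged when a constant is added to all $c_i$, and $F\ge\sum_i\pi_ic_i$ when $\min_ic_i=0$.
The function $F$ is jointly convex by H\"older's inequality.
It is $C^1$ because the index attaining $\phi_{s,c}(y)$ is unique for almost every $y$.
Therefore $\Omega$ is convex.
If $c$ is a minimizer at $s$, then $F(\cdot,c)$ touches $\Omega$ from above at $s$, so $\Omega$ is differentiable there and $\Omega'(s)=\partial_sF(s,c)$.

Fix $s$ and a minimizer $c$.
Let $Y$ have the law $q\propto e^{\phi_{s,c}}\gamma$, and put $U=\nabla\phi_{s,c}(Y)$.
The equation $\partial F/\partial c_i=0$ says that $U=sv_i$ with probability $\pi_i$.
Moreover, $s\Omega'(s)=\E[U\cdot Y]$. Hence
\begin{equation}\label{eq:KLq}
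\KL(q\,|\,\gamma)=\E[U\cdot Y]-\sum_i\pi_ic_i-\log\int e^{\phi_{s,c}}\dd\gamma=s\Omega'(s)-\Omega(s).
\end{equation}
With $N$ independent of $Y$, the law of $U+N$ is $e^g\gamma$, where
\[
g(y)=\log\sum_i\pi_i\exp\big(s\,v_i\cdot y-s^2\|v_i\|^2/2\big).
\]
This function is smooth and convex, with bounded first and second derivatives.
We apply in turn \eqref{eq:compensation}, Lemma \ref{lem:order} and $\KL(q\,|\,e^g\gamma)\ge0$, and find
\begin{equation}\label{eq:key}
\frac{s^2m_2}2-I(s)=\E g(U+N)\le\E g(Y)\le\KL(q\,|\,\gamma).
\end{equation}
Put $\omega(s)=\Omega(s)-s^2m_2/2$. Then \eqref{eq:KLq} and \eqref{eq:key} give $s\omega'(s)-\omega(s)\ge-I(s)$, that is,
\begin{equation}\label{eq:ode}
\Big(\frac{\omega(s)}s\Big)'\ge-\frac{I(s)}{s^2},\qquad s>0 .
\end{equation}

The choice $c_i=s^2\|v_i\|^2/2$ shows that $\omega(s)\le\log S_{1/s}\le\log m$.
At $s=\lambda\coloneqq1/\eps$, this choice satisfies $\partial F/\partial c_i=0$ for all $i$, by the definition of the canonical prior.
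By convexity it is a minimizer, so that $\omega(\lambda)=\log S_\eps$.
We integrate \eqref{eq:ode} over $(\lambda,\infty)$, and then integrate by parts, using $I\le\log m$ and $I'(s)=s\mmse(s)$ (Proposition \ref{prop:tools}(e)). This yields
\[
\log S_\eps\le\lambda\int_\lambda^\infty\frac{I(s)}{s^2}\dd s
=I(\lambda)+\lambda\int_\lambda^\infty\mmse(s)\dd s .
\]
The substitution $s=1/\eta$ gives the second inequality in \eqref{eq:shtarkov}.

\emph{Step 3: approximation.}
Let $V_k$ be increasing finite subsets of $V$ with dense union.
Denote their Shtarkov integrals and canonical priors at level $\eps$ by $S^k$ and $\pi^k$.
Almost surely under $P_0^\eps$, $\max_{V_k}L_v$ increases to $\max_VL_v$, and the maximizers converge to the unique maximizer $\hat h_\eps$.
Thus $S^k\to S_\eps$, and $\pi^k\to\pi_\eps$ weakly.

The function
\[
h\mapsto\KL(P_h^\eps\,|\,P^\eps_{\pi_\eps})
=-\E\log\int\exp\Big\{\frac{Z(v)-Z(h)}\eps-\frac{\|v-h\|^2}{2\eps^2}\Big\}\pi_\eps(\mathrm dv)
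\]
is continuous on $V$ by dominated convergence.
Hence \eqref{eq:compensation} with $Q=P^\eps_{\pi_\eps}$ gives $\limsup_kI_\eps(\pi^k)\le I_\eps(\pi_\eps)$.
The posterior mean for $\pi_\eps$ at level $\eta$ is bounded, so its risk is continuous in $h$.
Using it as an estimator under $\pi^k$, we get $\limsup_kr_\eta^*(\pi^k)\le r^*_\eta(\pi_\eps)$.
Since $r^*_\eta\le\eta^{-2}(\diam V)^2$, the reverse Fatou lemma applies on $[\delta,\eps]$ for each $\delta>0$.
Finally,
\[
\sup_k\int_0^\delta r_\eta^*(\pi^k)\dd\eta\le\sup_{h\in V}\int_0^\delta r_\eta(h)\dd\eta\to0\qquad(\delta\to0)
\]
by Lemma \ref{lem:identities}. We may therefore let $k\to\infty$ in the result of Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $\nu=\pi_\eps$ in \eqref{eq:shtarkov}.
The mutual information is finite and cancels, and Lemma \ref{lem:identities} gives \eqref{eq:two}.
The left-hand side of \eqref{eq:two} is finite.
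If \eqref{eq:admissible} failed at every $h$, integration against $\pi_\eps$ would therefore contradict \eqref{eq:two}.

For optimality, let $V$ consist of $m$ orthonormal vectors, put $s_m=\sqrt{2\log m}$, and let $m\to\infty$ with $\eps$ fixed.
For every $h\in V$, the variable $M_h(s)$ has the law of $(\max_{2\le i\le m}N_i-N_1-s)_+$, where the $N_i$ are independent standard normal variables.
By Lemma \ref{lem:identities}, the left-hand side of \eqref{eq:admissible} is $(2+o(1))s_m$.
Let $\bar h_\eta=0$ for $\eta>1/s_m$, and $\bar h_\eta=\hat h_\eta$ otherwise. Then, for every $h\in V$,
\[
\int_0^\eps R_\eta(\bar h_\eta,h)\dd\eta\le s_m+2\,\E M_h(s_m)=s_m+O(1).
\]
Thus \eqref{eq:admissible}, and with it \eqref{eq:two}, fails for any constant below $2$.
\end{proof}

\begin{remark}
Suppose that the isometries of $V$ act transitively, as for a periodic signal of unknown phase in stationary periodic noise.
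Then $r_\eta(h)$ does not depend on $h$.
By \eqref{eq:two}, the maximal risk of the MLE is at most twice the minimax risk, after both are averaged over $(0,\eps)$.
\end{remark}

Letting the noise level grow, we determine the expected maximum of a continuous GP to within a factor of two.
The first inequality below is the observation used in \cite{Za}.

\begin{corollary}
Under Assumption \ref{as:compact}, let $\mathcal J=\sup_\nu\int_0^\infty r^*_\eta(\nu)\dd\eta$. Then
\[
\tfrac12\mathcal J\le\E\max_{v\in V}Z(v)\le\mathcal J .
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:identities}, $\int_0^\eps r_\eta(h)\dd\eta$ increases to $2\E\max_VZ(v)$ as $\eps\to\infty$, with an error of at most $(\diam V)^2/\eps$.
The first inequality follows from $r^*_\eta(\nu)\le\int r_\eta\dd\nu$, and the second from \eqref{eq:two}.
\end{proof}

\subsection{Parametric inference for locally self-similar models}\label{sec:param}

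\subsubsection{Limit Likelihood and Moment Convergence}

Under Assumptions \ref{as:holder} and \ref{as:limit}, we have
\[
c_0^{-1}\rho\le\sigma\le c_0\rho,\qquad\sigma(\varphi(s)u)=s\,\sigma(u)\quad(s>0),
\]
and $\sigma(u-u')$ is a limit of Hilbert space distances.
Hence there is a centered Gaussian field $B$ on $\R^p$ with $B(0)=0$ and $\E(B(u)-B(u'))^2=\sigma^2(u-u')$.
It has a continuous version by Proposition \ref{prop:tools}(c).

\begin{notation}
Put
\[
W(u)\coloneqq B(u)-\tfrac12\sigma^2(u),\qquad
\hat u\coloneqq\argmax_{u\in\R^p}W(u),\qquad
\Pi(\mathrm du)\coloneqq\frac{e^{W(u)}\dd u}{\int e^{W(u')}\dd u'},
\]
and
\[
a\coloneqq\E\sigma^2(\hat u),\qquad
A_1\coloneqq\E\int\sigma^2\dd\Pi,\qquad
A_2\coloneqq\E\iint\sigma^2(u-u')\,\Pi(\mathrm du)\Pi(\mathrm du').
\]
The next proof shows that these objects are well defined and finite.
\end{notation}

\begin{definition}
Let $\tilde h_\eps$ be the posterior mean of $h_\theta$ under the uniform prior on the parameter set.
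In $\Phi_\eps(\tilde h_\eps)$, the term $X^\eps(\tilde h_\eps)$ means the posterior mean of $X^\eps(h_\theta)$.
Put
\[
\tilde r_\eps(h)\coloneqq R_\eps(\tilde h_\eps,h),\qquad
\tilde b_\eps(h)\coloneqq\eps^{-2}\E_h[\Phi_\eps(\tilde h_\eps)-\Phi(\tilde h_\eps)].
\]
\end{definition}

The following proposition is of the type introduced in \cite{IH}. We need it for parameter sets that vary with $\eps$.

\begin{proposition}[Moment convergence]\label{prop:moments}
Suppose Assumptions \ref{as:holder} and \ref{as:limit}.
Let $\eps\to0$ along a sequence, let $\theta_\eps\to\theta_0$, and let $\Theta_\eps\subset\Theta$ be compact sets such that $U_\eps\coloneqq\varphi(\eps)^{-1}(\Theta_\eps-\theta_\eps)$ eventually contains each bounded subset of $\R^p$.
Then, for the model $\{h_\theta:\theta\in\Theta_\eps\}$ and the true mean $h_{\theta_\eps}$,
\[
r_\eps\to a,\qquad w_\eps\to2\,\E\max W,\qquad
\tilde r_\eps\to A_1-\tfrac12A_2,\qquad\tilde b_\eps\to\E\int B\dd\Pi .
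\]
Moreover, $2\,\E\max W=a$.
\end{proposition}

\begin{proof}
For $u\in U_\eps$, put
\[
g_\eps(u)=\eps^{-1}(h_{\theta_\eps+\varphi(\eps)u}-h_{\theta_\eps}),\qquad
B_\eps(u)=Z(g_\eps(u)),\qquad W_\eps=B_\eps-\tfrac12\|g_\eps\|^2 .
\]
Then $W_\eps$ is the log-likelihood ratio. Define $\hat u_\eps$ and $\Pi_\eps$ from $W_\eps$ on $U_\eps$ as above.
The four quantities in the statement are the expectations of
\begin{equation}\label{eq:four}
\|g_\eps(\hat u_\eps)\|^2,\qquad2\max W_\eps,\qquad
\Big\|\int g_\eps\dd\Pi_\eps\Big\|^2,\qquad\int B_\eps\dd\Pi_\eps .
\end{equation}
The third of these equals $\int\|g_\eps\|^2\dd\Pi_\eps-\frac12\iint\|g_\eps(u)-g_\eps(u')\|^2\,\Pi_\eps(\mathrm du)\Pi_\eps(\mathrm du')$.

By Assumption \ref{as:holder}, $\|g_\eps(u)-g_\eps(u')\|$ lies between $c_0^{-1}\rho(u-u')$ and $c_0\rho(u-u')$.
By Assumption \ref{as:limit} it tends to $\sigma(u-u')$, and equicontinuity makes the convergence locally uniform.
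Proposition \ref{prop:tools}(c) gives tightness, so $B_\eps\to B$ in law, uniformly on compact sets.

By Proposition \ref{prop:tools}(b),(c), the $L^k$ norm of $\sup\{|B_\eps(u)|:u\in U_\eps,\ \rho(u)\le R\}$ is at most $C_kR$.
Summing over $R=1,2,4,\dots$, we see that
\[
\Xi_\eps\coloneqq1+\sup_{u\in U_\eps}\frac{|B_\eps(u)|}{(1+\rho(u))^{3/2}}
\]
is bounded in every $L^k$, uniformly in $\eps$.
Let $c=1/(4c_0^2)$.
For a large constant $C$, we have $|B_\eps|\le c\rho^2$ and $W_\eps\le-c\rho^2$ on $\{\rho\ge C\Xi_\eps^2\}$.
Also $W_\eps(0)=0$, and $W_\eps\ge-3\Xi_\eps-c_0^2$ on $\{\rho\le1\}$.
After enlarging $C$, it follows that
\begin{equation}\label{eq:tails}
\rho(\hat u_\eps)\le C\Xi_\eps^2,\qquad
\int_{\rho>R}\rho^2\dd\Pi_\eps\le Ce^{-cR^2/4}\quad\text{for all }R\ge C\Xi_\eps^2 .
\end{equation}
The same estimates hold for the limit field.

Consequently, the variables \eqref{eq:four} are bounded by a constant times $\Xi_\eps^4$, and are uniformly integrable.
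On each event $\{\Xi_\eps\le x\}$ they are approximated, uniformly as $R\to\infty$, by their versions computed on $\{\rho\le R\}$.
Those versions converge in law by the continuous mapping theorem, because $W$ has a unique maximizer on $\{\rho\le R\}$ almost surely.
This proves the four limits.

Finally, take $\Theta_\eps=\Theta$ and $\theta_\eps=\theta_0$.
By Lemma \ref{lem:identities}, $w_\eps=\eps^{-1}\int_0^\eps r_\eta\dd\eta\to a$. Hence $2\E\max W=a$.
\end{proof}

\subsubsection{Local Asymptotic Minimax Risk}

\begin{theorem}[Minimax risk]\label{thm:minimax}
Under Assumptions \ref{as:holder} and \ref{as:limit}, for every family of estimators $\bar h_\eps$ and every $\delta>0$,
\[
\liminf_{\eps\to0}\ \sup_{\theta\in\Theta,\ |\theta-\theta_0|<\delta}R_\eps(\bar h_\eps,h_\theta)\ge D .
\]
The posterior mean attains this bound: $\tilde r_\eps(h_\theta)\to D$ as $\theta\to\theta_0$ and $\eps\to0$.
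In the same limit, $\tilde b_\eps(h_\theta)\to D$.
\end{theorem}

We first record that the true point behaves like a draw from the limit posterior.
This change of measure is familiar from work on Pitman estimators \cite{NKL} and on Pickands' constants \cite{DY}.

\begin{lemma}\label{lem:shift}
Let $\tau_uW=W(u+\cdot)-W(u)$. If a measurable functional $G$ is nonnegative, or if $G(W)$ is integrable, then
\[
\E\int G(\tau_uW)\,\Pi(\mathrm du)=\E\,G(W).
\]
\end{lemma}

\begin{proof}
It suffices to take $G\ge0$.
Tilting the probability by $e^{W(u)}$ adds $\frac12\{\sigma^2(\cdot)+\sigma^2(u)-\sigma^2(\cdot-u)\}$ to $B$.
Under the tilted measure, $\tau_uW$ therefore has the law of $B(u+\cdot)-B(u)-\frac12\sigma^2(\cdot)$, which is the law of $W$.
Write $\Lambda(W)=\int e^W\dd u$, and note that $1/\Lambda(W)=e^{(\tau_uW)(-u)}/\Lambda(\tau_uW)$. Hence
\[
\E\Big[e^{W(u)}\frac{G(\tau_uW)}{\Lambda(W)}\Big]=\E\Big[G(W)\frac{e^{W(-u)}}{\Lambda(W)}\Big].
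\]
Integration over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:dimension}
$A_1=A_2=2D$ and $\E\int B\dd\Pi=D$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:shift} with $G(W)=\int\sigma^2\dd\Pi$ gives $A_2=A_1$.
For $G(W)=\int W\dd\Pi$ we have $G(\tau_uW)=G(W)-W(u)$.
The lemma then gives $\E\int W\dd\Pi=0$, that is, $\E\int B\dd\Pi=A_1/2$.

The field $sB-s^2\sigma^2/2$ has the law of $W(\varphi(s)\,\cdot)$. Therefore
\[
\E\log\int e^{sB(u)-s^2\sigma^2(u)/2}\dd u=\E\log\Lambda(W)-D\log s .
\]
The estimates leading to \eqref{eq:tails} hold, with other constants, uniformly for $s\in[1/2,2]$.
We may thus differentiate under the expectation at $s=1$, and we obtain $\E\int B\dd\Pi-A_1=-D$.
The three relations prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The limits of $\tilde r_\eps$ and $\tilde b_\eps$ follow from Lemma \ref{lem:dimension} and Proposition \ref{prop:moments} with $\Theta_\eps=\Theta$.

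For the lower bound, take $\Theta_\eps=\{\theta:\rho(\theta-\theta_0)\le\eps^{1/2}\}$ with the uniform prior.
If $\rho(\theta_\eps-\theta_0)\le\eps^{1/2}-\eps^{3/4}$, then $U_\eps\supset\{\rho\le\eps^{-1/4}\}$.
The risk of the posterior mean for this prior thus tends to $D$, uniformly over such $\theta_\eps$.
These points have prior mass $(1-\eps^{1/4})^D\to1$.
Hence the Bayes risk is at least $D-o(1)$, and so is the maximal risk of any estimator over $\Theta_\eps$.
\end{proof}

\subsubsection{Asymptotic Efficiency of the MLE}

\begin{theorem}[Efficiency of the MLE]\label{thm:mle}
Under Assumptions \ref{as:holder} and \ref{as:limit}, each of $r_\eps(h_\theta)$, $w_\eps(h_\theta)$ and $b_\eps(h_\theta)$ converges to
\[
a=\E\sigma^2(\hat u)=2\,\E\max_{u\in\R^p}\big\{B(u)-\tfrac12\sigma^2(u)\big\}
\]
as $\theta\to\theta_0$ and $\eps\to0$, and
\[
D\le a\le2D .
\]
Moreover, $a=D$ if and only if $\sigma^2$ is a quadratic form. This is the LAN case, and then $a=D=p$.
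\end{theorem}

\begin{proof}
The convergence follows from Proposition \ref{prop:moments} and Lemma \ref{lem:identities}.

\emph{Lower bound and equality.}
The maximizer of $\tau_uW$ is $\hat u-u$. By Lemma \ref{lem:shift},
\begin{equation}\label{eq:error}
\E\int f(\hat u-u)\,\Pi(\mathrm du)=\E f(\hat u)\qquad\text{for all measurable }f\ge0 .
\end{equation}
Since $A_2=2D$, it follows that
\[
a-D=\E\Big[\int\sigma^2(\hat u-u)\,\Pi(\mathrm du)-\frac12\iint\sigma^2(u-u')\,\Pi(\mathrm du)\Pi(\mathrm du')\Big].
\]
Write $\sigma^2(u)=u^\transp\Sigma u+\int(1-\cos(\xi\cdot u))\,\chi(\mathrm d\xi)$ as in Proposition \ref{prop:tools}(f).
Let $\bar u$ and $\widehat\Pi$ be the mean and the characteristic function of $\Pi$. Then
\[
a-D=\E\Big[(\hat u-\bar u)^\transp\Sigma(\hat u-\bar u)+\frac12\int\big|e^{i\xi\cdot\hat u}-\widehat\Pi(\xi)\big|^2\chi(\mathrm d\xi)\Big]\ge0 .
\]
As $\Pi$ has a density, $|\widehat\Pi(\xi)|<1$ for $\xi\ne0$. Hence $a>D$ unless $\chi=0$.
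If $\chi=0$, then $c_0^{-1}\rho\le\sigma\le c_0\rho$ forces all $H_j$ to equal $1$ and $\Sigma$ to be positive definite.
In that case $B$ is linear, $\hat u\sim N(0,\Sigma^{-1})$, and $a=p=D$.

\emph{Upper bound.}
We apply Proposition \ref{prop:shtarkov} to a small submodel, with a prior $\nu$ that stays away from its boundary.
Let $J=\lfloor\eps^{-1/4}\rfloor$. For small $\eps$ and $0\le j\le J$, put
\[
V_j=\{h_\theta:\rho(\theta-\theta_0)\le j\eps^{1/2}\},\qquad
C_j=\sup\{I_\eps(\nu):\nu(V_j)=1\}.
\]
The set $V$ has an $\eps$-net with $n_\eps=O(\eps^{-D})$ points.
Taking for $Q$ in \eqref{eq:compensation} the uniform mixture over this net, we get
\[
0=C_0\le C_1\le\dots\le C_J\le\log n_\eps+\tfrac12=O(\log(1/\eps)).
\]
Hence there is $j=j(\eps)\in\{1,\dots,J\}$ with $C_j-C_{j-1}\to0$.
We can then choose a prior $\nu$ on $V_{j-1}$ with $I_\eps(\nu)\ge C_j-o(1)$.

Let $w_\eps^{(j)}$ and $\pi_\eps^{(j)}$ refer to the model $V_j$.
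We have $I_\eps(\pi^{(j)}_\eps)\le C_j$.
The Bayes risk $r^*_\eta(\pi_\eps^{(j)})$ is at most the maximal risk over $V_J$ of the posterior mean $\tilde h_\eta$ of the full model.
Thus \eqref{eq:shtarkov} and Theorem \ref{thm:minimax} give
\[
\frac12\int w_\eps^{(j)}\dd\nu
\le C_j-I_\eps(\nu)+\sup_{\eta\le\eps}\ \sup_{h\in V_J}\tilde r_\eta(h)\le D+o(1).
\]
For a true mean in $V_{j-1}$, the local parameter set of the model $V_j$ contains $\{\rho\le\eps^{-1/2}\}$.
By Proposition \ref{prop:moments}, $w_\eps^{(j)}\to a$ uniformly on $V_{j-1}$.
Therefore $a/2\le D$.
\end{proof}

\subsubsection{Model Selection}

Up to a term that does not depend on the estimator, $-2\Phi(\bar h)$ is the loss $\|\bar h-h\|^2$.
An information criterion should estimate its expectation with an error of smaller order than $\eps^2$.

\begin{definition}
The criteria for the MLE and for the posterior mean are
\[
\mathrm{IC}_{\rm ML}\coloneqq-2\Phi_\eps(\hat h_\eps)+2\eps^2a,\qquad
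\mathrm{IC}_{\rm B}\coloneqq-2\Phi_\eps(\tilde h_\eps)+2\eps^2D .
\]
\end{definition}

\begin{corollary}[Bias of the criteria]
Under Assumptions \ref{as:holder} and \ref{as:limit}, with true mean $h_{\theta_0}$,
\[
\E[\mathrm{IC}_{\rm ML}+2\Phi(\hat h_\eps)]=o(\eps^2),\qquad
\E[\mathrm{IC}_{\rm B}+2\Phi(\tilde h_\eps)]=o(\eps^2).
\]
The first relation holds with $p$ in place of $a$ if and only if $\sigma^2$ is a quadratic form.
\end{corollary}

\begin{proof}
The two expectations are $2\eps^2(a-b_\eps)$ and $2\eps^2(D-\tilde b_\eps)$.
Apply Theorems \ref{thm:minimax} and \ref{thm:mle}, and note that $p\le D\le a$.
\end{proof}

In general $a$ may depend on $\theta_0$ through $\sigma$, but it does not in the examples below.
Misspecified models are not covered, and neither are points where identifiability fails, such as a knot with zero coefficient.

\section{Examples}\label{sec:examples}

Let $B_H$ be a two-sided fBm with $\E B_H(u)^2=|u|^{2H}$, where $0<H<1$. Define
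\[
a(H)\coloneqq2\,\E\max_{u\in\R}\big\{B_H(u)-\tfrac12|u|^{2H}\big\}.
\]
We do not have a closed form for $a(H)$. The next theorem bounds it, and shows that the constant $2$ in Theorem \ref{thm:mle} is optimal already for $p=1$.

\begin{theorem}[Penalty for one location]\label{thm:fbm}
For every $H\in(0,1)$,
\[
\frac1H<a(H)\le\frac2H .
\]
Moreover, $a(1/2)=3$, and $Ha(H)\to2$ as $H\to0$.
\end{theorem}

\begin{proof}
Let $Z=B_H$ on $[0,1]$, and $h_\theta=K(\theta,\cdot)$ for $\theta\in[0,1]$.
Then $\|h_\theta-h_{\theta'}\|=|\theta-\theta'|^H$, so Theorem \ref{thm:mle} applies with $\sigma(u)=|u|^H$, $D=1/H$ and $a=a(H)$.
This gives the two bounds.
For $H=1/2$, the maxima of $W$ over the two half-lines are independent standard exponential variables.
Hence $\E\max W=3/2$, which recovers the value in \cite{Ni}.

For the limit, put $\hat r=|\hat u|^{2H}$. For any $t\ge0$,
\[
|u-u'|^{2H}\le4^H\big\{t+(|\hat u-u|^{2H}-t)_++(|\hat u-u'|^{2H}-t)_+\big\}.
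\]
Lemma \ref{lem:dimension} and \eqref{eq:error} therefore give
\begin{equation}\label{eq:ultra}
2/H=A_2\le4^H\{t+2\,\E(\hat r-t)_+\}.
\end{equation}
Fix $s\in(0,1)$, and let $M(s)=\max_u\{B_H(u)-s|u|^{2H}/2\}$.
By self-similarity, $M(s)$ has the law of $M(1)/s$, and $\E M(1)=a/2$.
We apply Proposition \ref{prop:tools}(d) on increasing finite grids that contain $0$ and have dense union.
The maximizers over the grids converge to $\hat u$ and obey the first bound in \eqref{eq:tails}.
Dominated convergence then gives $\Var M(1)\le\E\hat r=a$.

Evaluation at $\hat u$ shows that
\[
\hat r\le Y\coloneqq\frac2{1-s}\{M(s)-M(1)\}.
\]
The variable $Y$ has mean $a/s$ and standard deviation at most $4\sqrt a/\{s(1-s)\}$.
With $t=a/s$ we have $2\E(\hat r-t)_+\le\E|Y-\E Y|$, and \eqref{eq:ultra} yields
\[
2\le4^H\Big\{\frac{Ha(H)}s+\frac{4H\sqrt{a(H)}}{s(1-s)}\Big\}.
\]
Since $H\sqrt{a(H)}\le\sqrt{2H}$, we obtain $\liminf_{H\to0}Ha(H)\ge2s$. It remains to let $s\to1$.
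\end{proof}

\begin{example}[Dirac basis with unknown knots]
Let $Z=B_H$ on $[0,1]$, and
\[
h_\theta=\K\Big(\sum_{j=1}^k\beta_j\delta_{s_j}\Big)=\sum_{j=1}^k\beta_jK(s_j,\cdot),\qquad\theta=(\beta,s)\in\R^{2k}.
\]
Fix a small $\delta>0$ and put $s_0=0$.
Let $\Theta$ be given by $\delta\le|\beta_j|\le1/\delta$, $s_j-s_{j-1}\ge\delta$ and $s_k\le1$, and let $\theta_0$ be an interior point.
Then $\|h_{\theta'}-h_\theta\|^2$ is the variance of
\[
\sum_j(\beta_j'-\beta_j)Z_{s_j}+\sum_j\beta'_j(Z_{s_j'}-Z_{s_j}).
\]
The covariance of $Z_{s_j'}-Z_{s_j}$ with any $Z_t$ is $O(|s_j'-s_j|^{\min(2H,1)})=o(|s_j'-s_j|^H)$.
Its covariance with $Z_{s_i'}-Z_{s_i}$, for $i\ne j$ and $\theta'$ close to $\theta$, is $O(|s_i'-s_i||s_j'-s_j|)$.
The matrix $\Gamma(s)=(K(s_i,s_j))_{i,j}$ is uniformly positive definite on $\Theta$.
Hence, uniformly as $|\theta'-\theta|\to0$,
\[
\|h_{\theta'}-h_\theta\|^2=(1+o(1))\Big\{(\beta'-\beta)^\transp\Gamma(s)(\beta'-\beta)+\sum_j\beta_j^2|s_j'-s_j|^{2H}\Big\}.
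\]
The map $\theta\mapsto h_\theta$ is injective, because the values of fBm at distinct positive times are linearly independent.
Together with compactness, this verifies Assumptions \ref{as:holder} and \ref{as:limit}, with exponent $1$ for each coefficient and $H$ for each knot.

The limit field is a sum of independent fields in separate variables, and the factors $\beta_j^2$ are removed by rescaling. Therefore
\[
D=k\Big(1+\frac1H\Big),\qquad a=k\,(1+a(H)),
\]
whatever the true coefficients and knots. A count of the parameters would give $2k$.
For Wiener noise, the penalty is $4k$ for the MLE and $3k$ for the posterior mean.
\end{example}

\begin{example}[Cusps and change points]
Let $Z$ be a Wiener process on $[0,1]$, so that $\|h\|^2=\int_0^1h'(t)^2\dd t$.
Let $\Theta\subset(0,1)$ be a compact interval, and let $h_\theta'(t)=|t-\theta|^\kappa$ with $0<|\kappa|<1/2$.
A change of variables gives, uniformly as $|\theta'-\theta|\to0$,
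\[
\|h_{\theta'}-h_\theta\|^2\sim|\theta'-\theta|^{2\kappa+1}\int_\R(|x-1|^\kappa-|x|^\kappa)^2\dd x .
\]
The assumptions thus hold with $H=\kappa+1/2$.
The local minimax risk is $2/(2\kappa+1)$, while the risk and the penalty of the MLE tend to $a(\kappa+1/2)$.
For the change point $h'_\theta(t)=\mathbf 1_{\{t>\theta\}}$ we have $H=1/2$, $D=2$ and $a=3$.
The efficiency of the MLE for the mean function is then $2/3$.
\end{example}

\begin{example}[Smooth families]
Let $h_\theta=\K\mu_\theta$, where $\mu_\theta$ is $C^1$ in total variation and the matrix $\Sigma=(\int\K\partial_j\mu_{\theta_0}\dd\partial_i\mu_{\theta_0})_{i,j}$ is invertible.
On a small closed ball around $\theta_0$, the assumptions hold with all $H_j=1$ and $\sigma^2(u)=u^\transp\Sigma u$.
Thus $a=D=p$, in agreement with the efficiency result and the penalty of \cite{KNST}.
\end{example}

\appendix

\section{Fundamental Tools}

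The following results are used above without proof.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(a)] {\rm\cite[Lemma 2.6]{KP}}
Let $G$ be a Gaussian process with continuous paths on a $\sigma$-compact metric space, with $\Var(G(u)-G(u'))>0$ for $u\ne u'$.
Almost surely, $G$ does not attain its supremum at two distinct points.

\item[(b)] {\rm(Gaussian concentration; \cite[Chapter 2]{GN})}
Let $G$ be a centered Gaussian process with continuous paths on a compact metric space.
Then $\E\sup|G|<\infty$, and for $x>0$,
\[
\mathbb P\big(\sup|G|>\E\sup|G|+x\big)\le\exp\Big\{-\frac{x^2}{2\sup_u\Var G(u)}\Big\}.
\]

\item[(c)] {\rm(Dudley's bound; \cite[Chapter 2]{GN})}
Let $G$ be a centered Gaussian process on a compact metric space $(U,d)$ with $\E(G(u)-G(u'))^2\le d(u,u')^2$.
Let $n(t)$ be the covering number of $U$ at radius $t$.
If the integral below is finite, then $G$ has a continuous version and, with a universal constant $C$,
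\[
\E\sup_{d(u,u')\le\delta}|G(u)-G(u')|\le C\int_0^\delta\sqrt{\log(1+n(t))}\dd t .
\]

\item[(d)] {\rm(Gaussian Poincar\'e inequality, applied to a maximum)}
Let $(G_1,\dots,G_m)$ be a Gaussian vector with arbitrary means, with variances $\sigma_i^2$, and with an almost surely unique maximizing index $\hat\imath$.
Then $\Var(\max_iG_i)\le\E\sigma_{\hat\imath}^2$.

\item[(e)] {\rm\cite{GSV}}
Let $U$ be a square integrable random vector in $\R^n$, independent of $N\sim\gamma$.
The mutual information $I(s)$ between $U$ and $sU+N$ satisfies
\[
I'(s)=s\,\E\big|U-\E[U\mid sU+N]\big|^2,\qquad s>0 .
\]

\item[(f)] {\rm(L\'evy--Khintchine representation; \cite{BF})}
Let $\sigma^2$ be continuous on $\R^p$, and suppose that $\sigma^2(u-u')=\E(B(u)-B(u'))^2$ for some random field $B$.
Then $\sigma^2(u)=u^\transp\Sigma u+\int(1-\cos(\xi\cdot u))\,\chi(\mathrm d\xi)$, where $\Sigma$ is positive semidefinite and $\chi$ is a positive measure on $\R^p\setminus\{0\}$ that integrates $\min(1,|\xi|^2)$.
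\end{enumerate}
\end{proposition}

\end{document}
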